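# Grokking Without an Uncertainty Signature: A Counterexample in Well-Specified Bayesian Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A collapse of epistemic uncertainty has been proposed as a label-free signal of grokking, with theoretical support from Bayesian linear regression. We show that this support does not extend to logistic regression. We construct well-specified logistic models with i.i.d. inputs and a strongly anisotropic Gaussian prior, and train them from that prior by Langevin dynamics or by Gaussian variational inference. With high probability, training accuracy is nearly perfect outside an arbitrarily short set of times. Test uncertainty falls from nearly its maximum to nearly zero by time 1 and stays there forever. Yet test accuracy remains at chance until an arbitrarily late time, and only afterwards becomes nearly perfect. Two such models can have the same uncertainty curves, to any prescribed precision, and grok at times that differ by any prescribed factor. With $n$ training examples, the uncertainty during the plateau is at most $e^{-cn}$ on most inputs. For Langevin dynamics this depth is optimal up to the constant $c$.

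## 1 Introduction

Grokking is generalization that arrives long after the training set has been fitted (Power et al., 2022). Detecting it normally requires held-out labels. Qchohi and Rossi (2026) observe that, in transformers trained on modular arithmetic, it is accompanied by a collapse of epistemic uncertainty, and they propose this collapse as a label-free diagnostic. Their theory concerns Bayesian linear regression under the Bures–Wasserstein flow. There, the delay between the training and test peaks of a thresholded uncertainty agrees to leading order with the grokking delay.

We ask how far such a guarantee can be extended. A model can be confidently wrong because of misspecification, distribution shift, a poor initialization, local minima or a restrictive variational family. The informative case is the one in which all of these are absent. For a Gaussian likelihood, a short calculation then shows that predictive variance equals expected squared error at every time. It is natural to expect an approximate version for the cross-entropy loss used in experiments. We show that none holds in general.

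Our contributions are as follows. (1) We construct well-specified logistic models, with anisotropic Gaussian priors, whose uncertainty collapses permanently an arbitrary factor before they generalize. The same models work for the Bures–Wasserstein flow and for exact Langevin dynamics, both started from the prior. (2) We deduce that the entire uncertainty curve, read at any fixed precision, does not determine the grokking time within any factor. (3) For Langevin dynamics from the prior, we show that the worst-case uncertainty level needed to certify a prediction is $e^{-\Theta(n)}$.

**Related Works.** Levi et al. (2024) introduced the linear model used by Qchohi and Rossi. Xu et al. (2026) prove grokking in ridge regression, and Gning and Dohmatob (2026) derive it from a separation between fast nuisance weights and a slow core feature. We borrow this separation of time scales, along with the idea that weight decay eventually removes a memorizing solution (Varma et al., 2023). These works study loss and accuracy rather than uncertainty.

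Jiang et al. (2022) show that disagreement estimates test error when an ensemble is calibrated, and Kirsch and Gal (2022) show that this assumption can fail in practice. Young (2026) proves that ensemble spread can misstate Bayesian uncertainty, either because all members converge to the Bayes predictor or because the initialization differs from the prior. Ravanbakhsh et al. (2026) study error that limited capacity hides from an ensemble. Our initialization is the prior, the truth lies in the model, and the confident predictor is far worse than the Bayes predictor.

Cockayne et al. (2021) prove that stationary linear solvers started from a Gaussian prior are calibrated at every iteration. Proposition 3.1 is the analogue for noisy regression and serves only as a baseline. Langevin dynamics is known to fail in glassy well-specified problems (Sarao Mannelli et al., 2020), whereas our posteriors are strongly log-concave. Proposition 3.4 uses the contraction of relative entropy along a Markov chain, which Harel et al. (2025) apply to the generalization gap. Our main new result is the lower bound, Theorem 3.2.

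## 2 Preliminaries

**Bayesian logistic regression.** Write $\sigma(s)=1/(1+e^{-s})$ and $\ell=-\log\sigma$. A *model* consists of a prior $\pi=\mathcal N(0,\Sigma_0)$, with $\Sigma_0$ diagonal, and a finitely supported input distribution $P$. A teacher $w^\star$ is drawn from $\pi$. Training and test inputs are i.i.d. from $P$, and a label $y\in\{\pm1\}$ has probability $\sigma(y\,x^\top w^\star)$. Given the training set $\mathcal D$, the posterior is proportional to $e^{-V}$, where
$$V(w)=\tfrac12w^\top\Sigma_0^{-1}w+\sum_i\ell(y_ix_i^\top w).$$

**Training dynamics.** We consider two flows $q_t$, both with $q_0=\pi$. The first is the law of the Langevin diffusion $dw=-\nabla V(w)\,dt+\sqrt2\,dB$. The second is the Bures–Wasserstein (BW) flow $q_t=\mathcal N(\mu_t,\Sigma_t)$, given by
$$\dot\mu=-\mathbb E_{q_t}\nabla V,\qquad \dot\Sigma=2I-(\mathbb E_{q_t}\nabla^2V)\Sigma-\Sigma\,\mathbb E_{q_t}\nabla^2V.$$
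Since $V$ is smooth and strongly convex, both converge in total variation. Langevin dynamics converges to the posterior. The BW flow converges to the Gaussian $q$ that minimizes $\mathrm{KL}(q\|\text{posterior})$, which satisfies $\mathbb E_q\nabla V=0$ and $\mathbb E_q\nabla^2V=\Sigma^{-1}$ (Lambert et al., 2022).

**Uncertainty decomposition.** With $h_2$ the binary entropy, the total, aleatoric and epistemic uncertainties are
$$\mathrm{TU}(x,t)=h_2\big(\mathbb E_{q_t}\sigma(x^\top w)\big),\quad \mathrm{AU}(x,t)=\mathbb E_{q_t}h_2\big(\sigma(x^\top w)\big),\quad \mathrm{EU}=\mathrm{TU}-\mathrm{AU}.$$
Omitting $x$ denotes the average over $P$. We write $\mathcal A_{\rm emp}(t)$ and $\mathcal A_{\rm gen}(t)$ for the training and test accuracies of $\operatorname{sign}(x^\top w)$, averaged over $w\sim q_t$.

## 3 Why Epistemic Uncertainty Need Not Define Grokking Time

We state the results here and prove them in the appendices.

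**The linear baseline.** The thresholded uncertainty of Qchohi and Rossi is computed from the label. If their flow starts at the prior, a label-free statement also holds. The two flows coincide for this likelihood.

**Proposition 3.1 (Calibration of the linear model).** *Let $w^\star\sim\mathcal N(0,\Sigma_0)$ and $y\sim\mathcal N(Xw^\star,\varsigma^2I)$, and run either flow for this model from the prior. For every fixed design $X$ and time $t$, we have $w^\star-\mu_t\sim\mathcal N(0,\Sigma_t)$. In particular, $x^\top\Sigma_tx$ is the expected squared error of $x^\top\mu_t$ as an estimate of $x^\top w^\star$.*

**A false and permanent collapse.** With the logistic likelihood, Langevin dynamics is still calibrated at $t=0$ and at $t=\infty$. In between, the connection can be lost entirely.

**Theorem 3.2 (Grokking without an uncertainty signature).** *For every $\varepsilon\in(0,1/4)$ there are $c,C,n_0>0$ with the following property. For every $n\ge n_0$ there is $t_0>0$ such that, for every $L\ge1$, some model satisfies the following for both flows, with probability at least $1-\varepsilon$ over the teacher and the $n$ training examples.*

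1. *$\mathcal A_{\rm emp}(t)\ge1-\varepsilon$ for all $t\ge0$ outside a set of Lebesgue measure at most $1/L$.*
2. *$\mathrm{EU}(t)\ge\log2-\varepsilon$ for $t\le t_0$, and $\mathrm{EU}(t)\le\mathrm{TU}(t)\le\varepsilon$ for all $t\ge1$.*
3. *$|\mathcal A_{\rm gen}(t)-\frac12|\le\varepsilon$ for all $t\le L$, and $\mathcal A_{\rm gen}(t)\ge1-\varepsilon$ for all sufficiently large $t$.*
4. *On a set of inputs of probability at least $1-\varepsilon$, and for all $t\in[1,L]$,*
$$\mathrm{TU}(x,t)\le e^{-cn},\qquad \operatorname{Var}_{q_t}(x^\top w)\le\frac Cn\operatorname{Var}_\pi(x^\top w).$$

By part 4, the collapse is not just saturation of the sigmoid, since the variance of the logit collapses too. By part 2, the actual transition produces no second peak in the uncertainty curve. Even hindsight does not help.

**Corollary 3.3 (The curves do not determine the grokking time).** *For every $\varepsilon\in(0,1/4)$, every $F\ge1$ and all large $n$, there are two models, a coupling of their teachers and data, and a time $t^\star$ with the following property. With probability at least $1-\varepsilon$, for each flow, their curves $\mathrm{EU}(t)$, $\mathrm{AU}(t)$ and $\mathrm{TU}(t)$ differ by at most $\varepsilon$ on all of $[0,\infty)$. Both have training accuracy at least $1-\varepsilon$ outside a set of times of measure $\varepsilon$. The first has $\mathcal A_{\rm gen}\ge1-\varepsilon$ for all $t\ge t^\star$, while the second has $\mathcal A_{\rm gen}\le\frac12+\varepsilon$ for all $t\le Ft^\star$.*

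**How deep a collapse must be.** The next bound applies to Langevin dynamics at every time. We do not claim it for the BW flow.

**Proposition 3.4 (A certificate).** *Consider a well-specified Bayesian model with finitely many labels. Let $q$ be the image of the prior under a Markov kernel, depending on $\mathcal D$, that preserves the posterior. Put $\bar p=\mathbb E_qp(\cdot\mid x,w)$ and $\mathrm{EU}(x)=\mathbb E_q\mathrm{KL}(p(\cdot\mid x,w)\|\bar p)$. For an independent input $x$, any $\omega>0$ and $0<\delta<2\omega^2$,*
$$\Pr\Big(\mathrm{EU}(x)\le\delta\ \text{ and }\ \mathrm{TV}\big(p(\cdot\mid x,w^\star),\bar p\big)>\omega\Big)\le\frac{I(w^\star;\mathcal D)+\log2}{\log(2\omega^2/\delta)}.$$

In our setting $I(w^\star;\mathcal D)\le n\log2$. Hence, for fixed $\omega$ and large $n$, the threshold $\delta=e^{-C'n}$ fails with probability $O(1/C')$. In Theorem 3.2, the threshold $e^{-cn}$ is met by most inputs, and about half of them are misclassified. The worst-case threshold is therefore $e^{-\Theta(n)}$.

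**The mechanism.** The main task depends on one weight $z$, and private weights quickly memorize its training examples. The task logit also contains a multiple of the average $\bar u$ of $n$ nuisance weights. For the teacher, $\bar u$ is of order $n^{-1/2}$ and does not affect the labels.

A small fraction of the examples reveal on which side of a threshold a nuisance weight lies. A steep logistic loss exerts almost no force on the correct side. Langevin dynamics therefore pushes misplaced mass to the threshold and leaves the rest where it is, which is not what conditioning does. The result is a nonzero average bias. The BW flow also produces a bias, of the opposite sign. Averaging preserves this bias and removes its fluctuations, so nearly all samples from $q_t$ make the same mistake. Finally, independent copies that recover at different times keep the average uncertainty low throughout the recovery.

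**Takeaway.** In the linear-Gaussian model, uncertainty and error are tied by an identity. A correct prior, matched training and test distributions, convexity and exact Langevin dynamics do not together guarantee even an approximate substitute.

## 4 Concluding Remarks

These results limit extensions of the theory of Qchohi and Rossi. They contradict neither its linear analysis nor its experiments. They show that a guarantee for cross-entropy models needs assumptions beyond well-specification and log-concavity.

The construction is adversarial. Its prior variances and feature magnitudes are widely separated, we do not bound that separation, and test accuracy rises in several stages. We leave open whether an isotropic prior permits the same behavior. We also do not analyze IVON or Laplace approximations, or exclude diagnostics that inspect the weights or a small subset of inputs.

## A Calibration and Certification

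**Proof of Proposition 3.1.** Let $A=\Sigma_0^{-1}+X^\top X/\varsigma^2$ and $E_t=e^{-At}$, and let $\mu_\infty$ be the posterior mean. Solving the flow gives
$$\mu_t=(I-E_t)\mu_\infty,\qquad\Sigma_t=A^{-1}+E_t(\Sigma_0-A^{-1})E_t.$$
The vectors $w^\star-\mu_\infty$ and $\mu_\infty$ are independent centered Gaussians with covariances $A^{-1}$ and $\Sigma_0-A^{-1}$. Hence $w^\star-\mu_t=(w^\star-\mu_\infty)+E_t\mu_\infty$ has law $\mathcal N(0,\Sigma_t)$. ∎

**Proof of Proposition 3.4.** Fix $(\mathcal D,x)$ with $\mathrm{EU}(x)\le\delta$, and let $\pi_{\mathcal D}$ be the posterior. By Pinsker's inequality, the set $S=\{w:\mathrm{TV}(p(\cdot\mid x,w),\bar p)>\omega\}$ has $q(S)\le\delta/(2\omega^2)$. Applying data processing first to the indicator of $S$ and then to the kernel gives
$$\pi_{\mathcal D}(S)\log\frac{2\omega^2}{\delta}-\log2\le\mathrm{KL}(\pi_{\mathcal D}\|q)\le\mathrm{KL}(\pi_{\mathcal D}\|\pi).$$
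The last term has expectation $I(w^\star;\mathcal D)$, and $w^\star\sim\pi_{\mathcal D}$ given $(\mathcal D,x)$. Averaging proves the claim. ∎

## B A Logistic Model for False Collapse

### B.1 One block

We first build a block with size parameter $n$, trained on any number of examples between $n/2$ and $2n$. We use standardized coordinates, in which the prior is $\mathcal N(0,I)$ and weight $j$ evolves at rate $\eta_j$. This is the model of Section 2 with prior variance $1/\eta_j$ and with the $j$th input coordinate multiplied by $\sqrt{\eta_j}$. Multiplying all rates by a constant rescales time.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix a small $\alpha>0$ and put
$$K=5/\alpha,\qquad\beta=\tfrac\alpha8\,\Phi(-5/\alpha^2),\qquad M=4/(\alpha^2\beta).$$
The weights are $z$, $b$, $u_1,\dots,u_n$, and $v_k,g_k,g'_k$ for $k\le n^3$. Put $\bar u=\frac1n\sum_ju_j$. An input has one of four types, with $\xi\in\{\pm1\}$ and the indices $j,k$ uniform and independent.

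| Type | Probability | Logit $x^\top w$ | Ideal label |
|---|---|---|---|
| task | $1-3\alpha$ | $\Lambda^{12}(\xi z+M\bar u+\Lambda^{-4}v_k)$ | $\operatorname{sign}(\xi z^\star)$ |
| threshold | $\alpha$ | $\Lambda^{15}(Kb-u_j)$ | $\operatorname{sign}(Kb^\star-u_j^\star)$ |
| $b$-anchor | $\alpha$ | $\Lambda^{30}(b-g_k)$ | $\operatorname{sign}(b^\star-g_k^\star)$ |
| $z$-anchor | $\alpha$ | $\Lambda^{15}(z-g'_k)$ | $\operatorname{sign}(z^\star-g_k'^\star)$ |

The last three types are called *auxiliary*. The rates are
$$\eta_v=\Lambda^{-3},\quad\eta_u=\Lambda^{-15},\quad\eta_z=\rho\Lambda^{-15}/n,\quad\eta_b=\Lambda^{-29},\quad\eta_g=\eta_{g'}=\Lambda^{-32}.$$

We choose $\alpha$, then a large $n$, then $\rho\le1$, then a horizon $T$, and finally a large $\Lambda$. The constants $c,C$ depend only on $\alpha$, and bounds of the form $O(\alpha^s)$ have absolute constants. The symbol $o_n(1)$ refers to $n\to\infty$ with $\alpha$ fixed. All other asymptotics refer to $\Lambda\to\infty$ with the remaining parameters fixed.

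For large $n$, the following hold with probability $1-O(\alpha)$, by a union bound for repeated indices and Chebyshev's inequality for the counts and averages.

- **(G1)** Each auxiliary type occurs between $\alpha n/4$ and $4\alpha n$ times. Both values of $\xi$ occur among the task examples, and no index $k$ repeats.
- **(G2)** $\alpha\le|b^\star|,|z^\star|\le1/\alpha$ and $M|\bar u^\star|\le\alpha/2$.
- **(G3)** The proportions of positive ideal labels in the two anchor groups are $\Phi(\gamma_b)$ and $\Phi(\gamma_z)$, where $|\gamma_b-b^\star|,|\gamma_z-z^\star|\le n^{-1/4}$.
- **(G4)** The set $J$ of observed indices $j$ has $|J|\ge\alpha n/8$. The proportion of $j\in J$ with $u_j^\star>Kb^\star$ is within $n^{-1/4}$ of $\Phi(-Kb^\star)$.

These events do not involve $\Lambda$. Given them, with probability $1-o(1)$, all training labels are ideal and $\max_k|v_k^\star|\le\Lambda$. Each task test label is then ideal with probability $1-o(1)$. We condition on this *good event*. There are finitely many possible lists of types, indices and labels, so all parameter choices below can be made uniformly over them.

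From now on, $\|\cdot\|$ is the $L^2$ norm over the initialization and the noise of the flow. A random variable $Y$ is *small* if
$$\|Y\|^2\le C/n\quad\text{and}\quad\Pr(|Y|>s)\le Ce^{-cns^2}\ \text{ for }0<s\le1.$$
A Gaussian of norm at most $C/\sqrt n$ is small, and so is any variable of norm at most $Ce^{-n}$. Smallness is preserved by sums of boundedly many terms and by multiplication by constants depending on $\alpha$.

### B.2 Equations of motion

Both flows are the laws of solutions of
$$dw_j=-\eta_j\,\Pi[\partial_jV(w)]\,dt+\sqrt{2\eta_j}\,dB_j. \tag{1}$$
For Langevin dynamics, $\Pi$ is the identity. For the BW flow, $\Pi$ is the orthogonal projection in $L^2$ onto the closed span $\mathcal H$ of the constants, the initial weights and the Brownian increments. To see this, replace $\nabla V(w)$ in the diffusion by $\mathbb E_{q_t}\nabla V+(\mathbb E_{q_t}\nabla^2V)(w-\mu_t)$. The resulting linear equation has law $q_t$ and its solution lies in $\mathcal H$. By Stein's identity, the substituted drift equals $\Pi\nabla V(w_t)$. In both cases $\Pi$ is a self-adjoint contraction that preserves expectations.

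Let $r_t$ denote any remainder with $\|\sup_{t\le T}|r_t|\|=O(\Lambda^{-2})$. Suppose a weight has rate $\eta\le1$ and the corresponding derivative of the log-likelihood is bounded by $F$. Variation of constants gives $\|w_j(t)\|\le1+\eta Ft$. The prior and noise terms of (1) therefore displace it by $O(\sqrt\eta+\eta^2F)$. In addition, task examples displace $z$ and $u_j$ by $O(\Lambda^{-3})$, and threshold examples displace $b$ by $O(\Lambda^{-14})$. We obtain the following equations.

Let $a\in\{b,z\}$ have $m$ anchor examples, and write $g_k$ for their private weights in either case. Then $g_k(t)=g_k(0)+r_t$ and
$$a_t=a_0+\frac\lambda m\int_0^t\sum_ky_k\,\Pi\sigma\big(-Ry_k(a_s-g_k(s))\big)\,ds+r_t. \tag{2}$$
Here $(R,\lambda)=(\Lambda^{30},m\Lambda)$ for $b$ and $(R,\lambda)=(\Lambda^{15},\rho m/n)$ for $z$.

If index $j$ occurs $n_j$ times, with label $y_j$, then
$$u_j(t)=u_j(0)-n_jy_j\int_0^t\Pi\sigma\big(-\Lambda^{15}y_j(Kb_s-u_j(s))\big)\,ds+r_t. \tag{3}$$

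For a task example $i$, put $S_i=y_i(\xi_iz+M\bar u+\Lambda^{-4}v_{k_i})$. Then
$$\Lambda^{-4}v_{k_i}(t)=\Lambda y_i\int_0^t\Pi\sigma(-\Lambda^{12}S_i(s))\,ds+r_t. \tag{4}$$
For an unobserved index $k$, we have $\Lambda^{-4}v_k(t)=r_t$.

### B.3 Concentration of the anchored weights

**Lemma B.1.** *Let $a\in\{b,z\}$ and $\gamma=\gamma_a$. There is $\tau=\tau(\alpha,n)$ such that the following hold for large $\Lambda$.*

*(a) $\|a_t\|\le3/\alpha$ for $t\le T$.*

*(b) $a_t-\gamma$ is small for $\tau/\lambda\le t\le T$. For Langevin dynamics, the supremum of $|a_t-\gamma|$ over these times is small.*

*(c) For the BW flow there is an affine function $\hat b$ of the $g_k(0)$, not depending on $\Lambda$, with $\|\hat b-\gamma_b\|\le C/\sqrt n$ and $\|b_t-\hat b\|\to0$ for each $t\in(0,T]$.*

*Proof.* Write $g_k=g_k(0)$ and $s_-=\max(-s,0)$. Define the random convex function
$$\Psi(a)=\frac1m\sum_k\big(y_k(a-g_k)\big)_-.$$
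Its derivative is $F_m-\Phi(\gamma)$, where $F_m$ is the empirical distribution function of the $g_k$. Put $\Delta=\sup|F_m-\Phi|$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\Delta>s)\le2e^{-2ms^2}$ (Massart, 1990), so $\|\Delta\|\le m^{-1/2}$. With $\kappa=\varphi(1/\alpha+2)/2$, integration gives
$$\Psi(a)-\Psi(\gamma)\ge\kappa\min\{|a-\gamma|^2,|a-\gamma|\}-\Delta|a-\gamma|. \tag{5}$$

Let $\tilde a_t=a_t-r_t$, with $r_t$ from (2). Then $\dot{\tilde a}_t=-\lambda\Pi\Psi_t'(\tilde a_t)$, where
$$\Psi_t(a)=\frac1{mR}\sum_k\ell\big(Ry_k(a+r_t-g_k(t))\big).$$
Since $|\ell(Rs)/R-s_-|\le1/R$, we have $\sup_{a,\,t\le T}|\Psi_t(a)-\Psi(a)|\le\zeta$ for some $\zeta$ with $\|\zeta\|=o(1)$. By convexity, for every $a$,
$$(\tilde a_t-a)\Psi_t'(\tilde a_t)\ge\Psi(\tilde a_t)-\Psi(a)-2\zeta. \tag{6}$$

*Langevin dynamics.* Let $I$ be the interval of minimizers of $\Psi$, and put $D_0=\max_{a\in I}|a-\gamma|$. By (5), $\kappa\min(D_0,1)\le\Delta$. Also $D_0\le|\gamma|+\max_k|g_k|$. Together these show that $D_0$ is small.

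The slopes of $\Psi$ are multiples of $1/m$. Thus (6), with $a$ the nearest point of $I$, gives $\frac12\frac d{dt}d_t^2\le-\lambda(d_t/m-2\zeta)$ for $d_t=\operatorname{dist}(\tilde a_t,I)$. Hence
$$d_t\le\max\{4m\zeta,\ d_0-\lambda t/(2m)\}.$$
This proves (a). Choosing $\tau$ with $\|(d_0-\tau/(2m))_+\|\le e^{-n}$ proves (b).

*BW flow.* For $a\in\mathcal H$, put $G(a)=\mathbb E\Psi(a)$ and $d=\|a-\gamma\|$. Since $a$ is Gaussian, $\mathbb E|a-\gamma|^4\le3d^4$. The Paley–Zygmund inequality gives $\Pr(|a-\gamma|\ge d/2)\ge3/16$. So (5) yields
$$G(a)-G(\gamma)\ge\tfrac{3\kappa}{64}\min(d^2,d)-d/\sqrt m.$$
Thus $G$ is coercive, and any minimizer has $d\le C/\sqrt n$.

The value $G(a)$ depends only on the projection of $a$ onto $\operatorname{span}(1,g_1,\dots,g_m)$ and on the norm of the orthogonal component. Minimization therefore reduces to a finite-dimensional space, and a minimizer $\hat a$ exists.

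It is unique. Given $a\ne a'$, choose $k$ with $g_k\notin\operatorname{span}(1,a,a')$, which is possible because $m\ge3$. With positive probability $g_k$ lies strictly between $a$ and $a'$, so $G(\frac{a+a'}2)<\frac12(G(a)+G(a'))$. Reflecting the orthogonal component now shows that this component of $\hat a$ vanishes.

By the same finite-dimensional reduction, $G-G(\hat a)$ has a positive lower bound outside every ball around $\hat a$. Taking expectations in (6) gives
$$\tfrac12\tfrac d{dt}\|\tilde a_t-\hat a\|^2\le-\lambda\big(G(\tilde a_t)-G(\hat a)-2\mathbb E\zeta\big).$$
So for each $\omega>0$ and large $\Lambda$, the distance $\|\tilde a_t-\hat a\|$ decreases until it is at most $\omega$ and then stays at most $\omega$. This takes time at most $\tau_\omega/\lambda$, with $\tau_\omega$ independent of $\Lambda$, $\rho$ and $T$. Taking $\omega=e^{-n}$ proves (a) and (b). Since $\lambda\to\infty$ for $b$, part (c) follows. ∎

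### B.4 The bias of the nuisance weights

**Lemma B.2.** *There are $T_0=T_0(\alpha,n)\ge1$ and a function $\beta_t$, determined by the flow and by the types, indices and ideal labels, such that $|\beta_t|\le t$ for all $t$ and $|\beta_t|\ge\beta$ for $t\ge T_0$. For large $\Lambda$, the variable $\bar u_t-\beta_t$ is small for every $t\le T$.*

*Proof.* Equations (2) and (3) are invariant under negating $b,g,u$ and their labels, so assume $b^\star>0$. Put $\theta=Kb^\star\in[5,5/\alpha^2]$ and $p=\Phi(-\theta)$. By (G4), a proportion $p+o_n(1)$ of the indices in $J$ have $y_j=-1$.

For each flow we approximate $u_j(t)$ by a variable $U_j(t)$, with $U_j(t)=u_j(0)$ for $j\notin J$, and set $\beta_t=\frac1n\sum_j\mathbb EU_j(t)$. In both cases $|\mathbb EU_j(t)|\le n_jt$, so $|\beta_t|\le t$. For the lower bound, it suffices to show that the average of $\mathbb EU_j(t)$ over $J$ eventually has absolute value at least $p$.

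*Langevin dynamics.* Put $\theta'=K\gamma_b=\theta+o_n(1)$ and
$$U_j(t)=u_j(0)-y_j\min\big\{n_jt,\ \big(y_j(u_j(0)-\theta')\big)_+\big\}.$$
By Lemma B.1, $D=\sup_{\tau/\lambda\le t\le T}|Kb_t-\theta'|$ is small, and $\tau/\lambda\to0$. Put $\zeta'=\sup_{t\le T}|r_t|+\Lambda^{-1}$, with $r_t$ from (3).

The process $\tilde u_j=u_j-r$ moves in direction $-y_j$ at speed at most $n_j$. After time $\tau/\lambda$, its speed is $n_j-o(1)$ when $y_j(\tilde u_j-\theta')\ge D+\zeta'$, and is $o(1)$ when $y_j(\tilde u_j-\theta')\le-D-\zeta'$. Therefore $|u_j(t)-U_j(t)|$ is at most $D$ plus a term of norm $o(1)$.

Each $U_j(t)$ is a 1-Lipschitz function of its own independent Gaussian $u_j(0)$. By Gaussian concentration, $\frac1n\sum_jU_j(t)-\beta_t$ is small. Hence $\bar u_t-\beta_t$ is small.

Let $N$ be standard normal. As $t\to\infty$, the mean $\mathbb EU_j(t)$ tends to $\mathbb E\max(N,\theta')\ge\theta'$ if $y_j=-1$. If $y_j=1$, it tends to $\mathbb E\min(N,\theta')\ge-\Phi(-\theta')/\theta'$. The limiting average over $J$ is thus at least $p(\theta-1/\theta)-o_n(1)\ge4p$.

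*BW flow.* Define $Z_j(t)\in\mathcal H$ by
$$\dot Z_j=n_j\Pi\mathbf 1\{Z_j<0\},\qquad Z_j(0)=y_j(K\hat b-u_j(0)).$$
Explicitly, $Z_j=\mu+sN_j$, where $N_j$ is the standardization of $Z_j(0)$ and, with $\nu=\mu/s$,
$$\dot\mu=n_j\Phi(-\nu),\qquad\dot s=-n_j\varphi(\nu).$$
Initially $\mu=y_j\theta+o_n(1)$ and $1\le s\le1+o_n(1)$.

The solution exists for all time. Indeed, $s\dot\nu=n_j\psi(\nu)$, where $\psi(\nu)=\Phi(-\nu)+\nu\varphi(\nu)$ decreases to zero and is therefore positive. Since $d\log s/d\nu=-\varphi/\psi$, the value $s$ can approach zero only as $\nu\to\infty$. By then $\mu$ is positive and increasing, so $|\dot s|/s$ is bounded.

Put $U_j=K\hat b-y_jZ_j$. To compare it with $u_j$, write
$$X=y_j(Kb_t-u_j(t)),\qquad Y=y_j(K\hat b-u_j(t)+r_t),\qquad R=\Lambda^{15}.$$
Then $\dot Y=n_j\Pi\sigma(-RX)$ and $Y(0)=Z_j(0)$. Lemma B.1 and bounded convergence give $\int_0^T\|X-Y\|\,dt\to0$. For all real $X,Z$, checking the two signs of $Z$ shows that $(X-Z)(\sigma(-RX)-\mathbf 1\{Z<0\})\le1/R$. Hence
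$$\tfrac12\tfrac d{dt}\|Y-Z_j\|^2\le n_j\big(1/R+\|X-Y\|\big),$$
and $\sup_{t\le T}\|u_j-U_j\|\to0$.

With $\vartheta_j=s(t)/s(0)\in[0,1]$, the centered part of $U_j(t)$ is
$$(1-\vartheta_j)K(\hat b-\mathbb E\hat b)+\vartheta_ju_j(0).$$
So the average of the $U_j$ is Gaussian with variance at most $K^2\operatorname{Var}\hat b+1/n\le C/n$. This proves that $\bar u_t-\beta_t$ is small.

It remains to estimate $\mathbb EU_j=-y_j(\mu(t)-\mu(0))$. Suppose $y_j=1$. While $s\ge\frac12$ and $\mu\le\mu(0)+1$, we have $0\le\nu\le2\theta+3$. The Mills bound $\Phi(-\nu)\ge\varphi(\nu)/(\nu+1)$ then gives $\dot\mu\ge|\dot s|/(2\theta+4)$. The trajectory leaves this region by time $2/\varphi(2\theta+3)$. From then on, $\mu(t)-\mu(0)\ge1/(4\theta+8)$.

Suppose instead $y_j=-1$. Since $\|Z_j\|$ is nonincreasing, $\mu(t)-\mu(0)\le2\|Z_j(0)\|\le2\theta+4$. The average over $J$ is therefore eventually at most
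$$-\frac{1-p}{4\theta+8}+p(2\theta+4)+o_n(1)\le-p,$$
where the last inequality uses $\theta\ge5$. ∎

### B.5 Accuracy and uncertainty on the plateau

Set $\rho=\alpha^2/T_0$, $T_1=T_0+4\tau/(\rho\alpha)$ and $T=LT_1$. Neither $T_0$ nor $T_1$ depends on $L$ or $\Lambda$.

**Test predictions.** Task inputs with an unobserved index have probability at least $1-4\alpha$. By Lemma B.2, the logit on such an input is $\Lambda^{12}f_t$, where
$$f_t=\xi z_t+M\beta_t+\text{a small variable}.$$
We claim that, for both values of $\xi$ and all $t\le T$,
$$\Pr(f_t>0)=\Phi(M\beta_t)+O(\alpha),\qquad\Pr(|f_t|\le\alpha)=O(\alpha). \tag{7}$$

For $t\le T_0$, equation (2) gives $\|z_t-z_0\|\le\alpha^2$. Hence $f_t$ is within $2\alpha^2$ in norm of $\xi z_0+M\beta_t\sim\mathcal N(M\beta_t,1)$, and (7) follows from Chebyshev's inequality. For $t\ge T_0$, we have $|M\beta_t|\ge4/\alpha^2$, while Lemma B.1 gives $\Pr(|z_t|>3/\alpha^2)\le\alpha$. This again gives (7).

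The two values of $\xi$ are equally likely and have opposite ideal labels. Since $|h_2(p)-h_2(p')|\le2\sqrt{|p-p'|}$, it follows from (7) that on $[0,T]$,
$$\mathcal A_{\rm gen}=\tfrac12+O(\alpha),\qquad\mathrm{AU}=O(\sqrt\alpha),\qquad\mathrm{TU}=h_2(\Phi(M\beta_t))+O(\sqrt\alpha). \tag{8}$$
In particular, $\mathrm{EU}=\log2-O(\sqrt\alpha)$ for $t\le\alpha/M$, and $\mathrm{TU}=O(\sqrt\alpha)$ on $[T_0,T]$.

For $t\in[T_1,T]$, Lemma B.1 shows that $f_t$ differs from $\xi\gamma_z+M\beta_t$ by a small variable. This constant has absolute value at least 2. So $\operatorname{Var}f_t\le C/n$, and with probability at least $1-Ce^{-cn}$ the variable $f_t$ has the sign of $\beta_t$ and $|f_t|\ge1$. Since $\operatorname{Var}f_0\ge1$, after adjusting $c$ we obtain
$$\mathrm{TU}(x,t)\le e^{-cn},\qquad\operatorname{Var}_{q_t}(x^\top w)\le\tfrac Cn\operatorname{Var}_\pi(x^\top w). \tag{9}$$

**Training predictions.** Fix a task example $i$. By (2)–(4), we can write $S_i=\tilde S+r$, where $\|\tilde S(0)\|=O(1)$ and
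$$\dot{\tilde S}=\Lambda\Pi\sigma(-\Lambda^{12}S_i)+e_t,\qquad\|e_t\|=O(1).$$
The inequality $s\,\sigma(-Rs)\le1/R$ gives
$$\tfrac12\tfrac d{dt}\|\tilde S\|^2\le\Lambda(\Lambda^{-12}+\|r_t\|)+O(\|\tilde S\|).$$
Thus $\|\tilde S\|=O(1)$ on $[0,T]$. Taking expectations in the equation for $\tilde S$ and integrating,
$$\int_0^T\Pr(S_i\le0)\,dt\le2\int_0^T\mathbb E\,\sigma(-\Lambda^{12}S_i)\,dt=O(\Lambda^{-1}).$$
Auxiliary examples form at most a fraction $24\alpha$ of the training set. By Markov's inequality,
$$\mathcal A_{\rm emp}\ge1-25\alpha\ \text{ on }[0,T],\text{ outside a set of measure }O(\Lambda^{-1}). \tag{10}$$

### B.6 Generalization in the limit

**Langevin dynamics.** For this paragraph only, remove the conditioning on the good event. Let $\hat y(x,\mathcal D)$ be the label of the first task example with the same $\xi$ as $x$, and define it arbitrarily when this does not apply. For a test pair $(x,y)$, both $\Pr(\hat y\ne y)$ and $\Pr(\hat y\ne\operatorname{sign}(x^\top w^\star))$ are $O(\alpha)$.

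If $w$ is a posterior sample, then $(x,\mathcal D,w)$ and $(x,\mathcal D,w^\star)$ have the same law. The expected test error of $w$ is therefore $O(\alpha)$. Its expected training error equals the teacher's, which is also $O(\alpha)$. By Fano's inequality, the expected total uncertainty is $H(y\mid x,\mathcal D)=O(\sqrt\alpha)$. Hence all three quantities are $O(\alpha^{1/4})$ with probability $1-O(\alpha^{1/4})$.

**BW flow.** Let $q_\infty=\mathcal N(\mu,\Sigma)$. Put $m_i=y_ix_i^\top w$, $p_i=\mathbb E\sigma(-m_i)$ and $\kappa_i=\mathbb E\sigma'(m_i)$. The stationarity conditions read
$$\mu=\sum_ip_iy_ix_i,\qquad\Sigma^{-1}=I+\sum_i\kappa_ix_ix_i^\top. \tag{11}$$
The distribution $q_\infty$ minimizes $\mathrm{KL}(q\|\pi)+\sum_i\mathbb E_q\ell(m_i)$ among Gaussians, and this objective is at least $|\mu|^2/2$. Comparison with $\mathcal N(0,\Lambda^{-62}I)$ gives $|\mu|^2=O(\log\Lambda)$.

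Let $e$ be the vector equal to one on $z$ and on every $g'_k$, and zero elsewhere. It is orthogonal to all auxiliary inputs, while $y_ix_i^\top e=\Lambda^{12}\operatorname{sign}(z^\star)$ for every task example. By (11),
$$\Lambda^{12}\sum_{i\text{ task}}p_i=|e^\top\mu|=O(\sqrt{\log\Lambda}).$$
Thus every task example has $p_i=O(\Lambda^{-11})$, and $\Pr(m_i\le0)\le2p_i\to0$.

Fix such an example, write $v=v_{k_i}$, and let $s^2=\operatorname{Var}m_i$. Because $m_i$ is Gaussian, $\mathbb Em_i/s\to\infty$. The weight $v$ occurs only in $x_i$, with coefficient $\Lambda^8$. Hence $|\mu_v|=\Lambda^8p_i=o(1)$, and the $v$-coordinate of $\Sigma^{-1}\Sigma x_i=x_i$ reads
$$(\Sigma x_i)_v+\Lambda^8\kappa_is^2=\Lambda^8.$$
Since $\Sigma\preceq I$, we have $|(\Sigma x_i)_v|\le s$. With $N=(m_i-\mathbb Em_i)/s$, Stein's identity and Hölder's inequality give
$$\kappa_is=-\mathbb E[N\sigma(-m_i)]\le3^{1/4}p_i^{3/4}=o(\Lambda^{-8}).$$
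It follows that $s\ge(1-o(1))\Lambda^8$.

Now take a task input with the same $\xi$ and an unobserved index $k$. Its margin with respect to the ideal label is $m_i+y_i\Lambda^8(v_k-v)$. This is Gaussian, with mean $\mathbb Em_i-o(s)$ and standard deviation at most $s+2\Lambda^8\le4s$. The margin therefore tends to $+\infty$ in probability. Both values of $\xi$ occur in training, so the training error, test error and total uncertainty of $q_\infty$ are all $O(\alpha)$.

### B.7 Proof of Theorem 3.2 and Corollary 3.3

Multiply all rates by $T_1$, so that $[T_1,T]$ becomes $[1,L]$, and put $t_0=\alpha/(MT_1)$. Each flow converges in total variation for each of the finitely many training sets. The conclusions of Section B.6 therefore hold, with slightly larger errors, after a deterministic time $L'>L$.

We have proved the following for every $\delta>0$, by taking $\alpha$ small. For all large $n$ and every $L\ge1$, there is a block such that, for each sample size in $[n/2,2n]$, with probability at least $1-\delta$:

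- On $[0,L]$, both flows satisfy the finite-time conclusions of Theorem 3.2 with $\delta$ in place of $\varepsilon$. This follows from (8)–(10).
- On $[L',\infty)$, both accuracies are at least $1-\delta$ and $\mathrm{TU}\le\delta$.

Only $\Lambda$ and $L'$ depend on $L$.

**Proof of Theorem 3.2.** Take $Q=\lceil8/\varepsilon\rceil$ blocks on disjoint coordinates, each with size parameter $\lfloor n/Q\rfloor$ and with $\delta=\varepsilon/(4Q)$. Choose their horizons successively as $L_1=QL$ and $L_{i+1}=L_i'$. Draw each input from a uniformly chosen block.

The prior, the likelihood and both flows factor over the blocks. With probability $1-o_n(1)$, every block receives an admissible number of examples. A union bound shows that all block conclusions hold with probability at least $1-\varepsilon$.

Up to time $L$, no block has reached its horizon, and after time $L_Q'$ all blocks generalize. This proves parts 3 and 4 and the first half of part 2.

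The intervals $(L_i,L_i')$ are disjoint. So at any time, the block conclusions apply to all blocks but at most one. That block carries test probability $1/Q$ and at most a fraction $2/Q$ of the training set. Hence $\mathrm{TU}(t)\le\delta+(\log2)/Q\le\varepsilon$ for all $t\ge1$. Likewise $\mathcal A_{\rm emp}\ge1-\delta-2/Q\ge1-\varepsilon$, outside a set of measure at most $\sum_i1/L_i\le1/L$. This completes parts 1 and 2. ∎

**Proof of Corollary 3.3.** Apply the construction with $\varepsilon/4$ in place of $\varepsilon$, taking $\alpha$ small enough that the errors in (8) are at most $\varepsilon/4$. Build the first model with $L=1/\varepsilon$, and let $t^\star$ be its time $L_Q'$. Build the second with $L=Ft^\star$. The two models differ only in the values of $\Lambda$.

Give them the same standardized teacher and the same blocks, input types, signs $\xi$ and indices. With probability at least $1-\varepsilon$, all the conclusions above hold for both models. On this event their training labels are ideal and hence equal, so corresponding blocks have the same function $\beta_t$. By (8), the uncertainty curves differ by at most $\varepsilon$ on $[0,1]$. After time 1, all these curves lie in $[0,\varepsilon/4]$. The accuracy statements follow from parts 1 and 3 of the theorem and the choice of $t^\star$. ∎
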